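# Directional Metric Regularity of Complementarity Systems and Uniqueness in the Opposite Direction

Claude

*Autonomous unpublished manuscript*

Metric regularity of a complementarity system is known to force local uniqueness of its solutions. We ask what remains of this fact when the system is metrically regular in one direction only, in the sense of Arutyunov and Izmailov. For square, finite-dimensional, continuously differentiable systems over a symmetric cone, we show that uniqueness survives in the *opposite* direction. Either nonzero perturbations near that direction admit no local solution, or all small perturbations admit one, and near that direction it is unique and Lipschitz continuous. If strict complementarity fails in at most one irreducible block of the cone, the second case is strong regularity. Consequently, at a local minimizer of a twice continuously differentiable semidefinite program with a single matrix inequality, metric regularity of the Karush–Kuhn–Tucker system in any one direction is equivalent to strong regularity. Unlike its nondirectional prototype, the uniqueness theorem fails for general polyhedral cones: we give a counterexample in $\mathbf R^3$.

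*Key words:* directional metric regularity; strong regularity; complementarity; symmetric cone; semidefinite programming; topological degree

*MSC2020 subject classification:* Primary: 49J53, 90C33; secondary: 90C31, 90C22

---

## 1. Introduction.

In what follows, $V$ is a Euclidean Jordan algebra and $K$ is its cone of squares. Thus $K$ is a symmetric cone, for example a product of half-lines, second-order cones, and cones of positive semidefinite matrices. Let $W=\mathbf R^m\times V$, let $Y=\mathbf R^l$ with $l=\dim W$, and let $G\colon \mathbf R^m\times V\times V\to Y$ be continuously differentiable. We study the complementarity system

$$G(u,a,b)=y,\qquad a\in K,\quad b\in K,\quad \langle a,b\rangle=0, \tag{1}$$

where $y$ is a perturbation. This format covers mixed complementarity problems and the Karush–Kuhn–Tucker (KKT) systems of nonlinear, second-order cone, and semidefinite programming.

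Write $z^+$ for the projection of $z\in V$ onto $K$, and put $z^-=z^+-z$. The complementary pairs are precisely the pairs $(z^+,z^-)$, so (1) is the nonsmooth equation

$$F(w)=y,\qquad F(w)=G(u,z^+,z^-),\quad w=(u,z)\in W. \tag{2}$$

Let $F(\bar w)=0$. Following Arutyunov and Izmailov [1, Definition 5.1], we call $F$ *metrically regular at $\bar w$ in a direction $\bar y\in Y$* if there are $\delta>0$ and $\kappa>0$ such that

$$\operatorname{dist}(w,F^{-1}(y))\le\kappa\|y-F(w)\|\quad\text{whenever}\quad y-F(w)\in\operatorname{cone}B_\delta(\bar y) \tag{3}$$

and $(w,y)$ is close to $(\bar w,0)$. For later developments of this notion, see Arutyunov et al. [2] and Ngai and Théra [12]. The choice $\bar y=0$ gives ordinary metric regularity. We call $F$ *strongly regular* at $\bar w$ if it maps a neighborhood of $\bar w$ bijectively onto a neighborhood of $0$, with Lipschitz-continuous inverse (cf. Robinson [13]).

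For variational inequalities over polyhedral sets, metric regularity implies strong regularity (Dontchev and Rockafellar [7]; see also Robinson [14] and Ioffe [10]). The same implication was recently established for KKT systems at local minimizers of second-order cone programs (Chen et al. [5]) and semidefinite programs (Chen et al. [4]). Ma and Sun [11] then proved it for generalized equations over $C^2$-cone reducible sets. In all these results, stable existence of solutions yields their uniqueness.

Does stable existence in *one* direction yield any uniqueness? For a smooth equation there is nothing to ask, since regularity in one direction makes the derivative invertible (Arutyunov and Izmailov [1, Proposition 5.1]). For (2), the obvious guess is false. The function $F(z)=z^++z^-=|z|$ on $\mathbf R$ is regular in the direction $1$, and every $y>0$ has two preimages.

We prove that uniqueness does hold near the direction $-\bar y$ (Theorem 4.1). Moreover, if the system is solvable for one small nonzero perturbation near that direction, then it is solvable for all small perturbations. For $\bar y=0$ the two directions coincide, and the known implication is recovered for symmetric cones.

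Two further results concern the role of the cone. First, suppose that strict complementarity fails in at most one irreducible block. Then regularity in one direction, together with solvability in the opposite one, implies strong regularity (Theorem 5.1). Every reducible cone admits a counterexample to this implication. As a consequence, in the theorem of Chen et al. [4] for one matrix inequality, metric regularity can be weakened to metric regularity in an arbitrary single direction (Theorem 6.1). Second, Theorem 4.1 is false for a polyhedral cone with five edges in $\mathbf R^3$ (Proposition 7.1). Hence it cannot be extended to the classes of sets treated in [7] and [11].

The proofs combine induction over faces with Brouwer degree. Both tools have a history in this subject: see Ioffe [10] for the former, and Gowda [9] and Ma and Sun [11] for the latter. When $K$ is an orthant, Proposition 3.1 below reduces, after a principal pivot, to the theorem of Cottle [6] that completely-$Q$ matrices are strictly semimonotone. For curved cones this reduction is unavailable. We replace it by counting preimages at points of rank one and moving faces by automorphisms of the cone.

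Section 2 collects auxiliary facts. The homogeneous case is treated in §3, and the general case in §4. Section 5 is devoted to irreducible cones, §6 to KKT systems, and §7 to the polyhedral counterexample.

We use the following notation. The closed ball with center $y$ and radius $\delta$ is $B_\delta(y)$, and $\operatorname{cone}S=\{ty\mid t\ge0,\ y\in S\}$. The algebra $V$ has product $\circ$, unit $e$, and inner product $\operatorname{tr}(x\circ x')$, and $L(x)$ is the operator of multiplication by $x$. It is a direct sum of simple ideals, called *blocks*; we also allow zero blocks. The *rank* $\operatorname{rk}z$ is the vector that lists the number of nonzero eigenvalues of $z$ in each block. Ranks are compared componentwise, $|k|$ is the sum of the entries of a rank $k$, and $r=\operatorname{rk}e$.

## 2. Auxiliary lemmas.

Every $z\in V$ has a spectral decomposition $z=\sum\lambda_ip_i$ in a Jordan frame of primitive idempotents, and $z^+=\sum\lambda_i^+p_i$. We need four standard facts (see Faraut and Korányi [8, Chapters II–IV] and, for (J4), Sun and Sun [16]).

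(J1) For an idempotent $c$, the space $V_c=\{x\mid c\circ x=x\}$ is a Euclidean Jordan algebra with unit $c$ and cone
$$K_c=K\cap V_c=\{a\in K\mid\langle a,e-c\rangle=0\}.$$
The orthogonal projection onto $V_c$ maps $K$ onto $K_c$. The intersection of $V_c$ with each block is simple or zero, and ranks in $V_c$ agree with ranks in $V$. For an idempotent $p$, we write $p\le c$ if $p\in K_c$; then $c-p$ is an idempotent.

(J2) Two idempotents of equal rank are conjugate under the identity component of the automorphism group of $V$. Automorphisms are orthogonal and commute with $z\mapsto z^+$.

(J3) $\operatorname{rk}(a+b)\le\operatorname{rk}a+\operatorname{rk}b$ for $a,b\in K$.

(J4) The mapping $z\mapsto z^+$ is smooth at every invertible $z=\sum\lambda_ip_i$. Its derivative acts on the Peirce space $V_{ij}$ of the frame as multiplication by $(\lambda_i^++\lambda_j^+)/(|\lambda_i|+|\lambda_j|)$.

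Fact (J3) can be checked blockwise from the identity $\det(x+tp)=(1+t\langle x^{-1},p\rangle)\det x$ for primitive $p$, by taking $x=a+\varepsilon e$ and comparing orders of vanishing as $\varepsilon\to0+$.

We now introduce the homogeneous mappings that approximate (2). Let $V$ be a Euclidean Jordan algebra contained as a subspace in a Euclidean space $W$ of dimension $l$. For $w,w'\in W$, the letters $z,z'$ denote their orthogonal projections onto $V$. A *model over $V$* is a mapping

$$H(w)=Aw+Dz^+,$$

where $A\colon W\to Y$ and $D\colon V\to Y$ are linear. Fix $\bar y$, $\delta>0$, and $\kappa>0$, and set

$$T=\operatorname{cone}B_\delta(\bar y),\qquad \gamma=\kappa(1+2\|\bar y\|/\delta).$$

The model is *regular* if

$$\forall\,w\in W,\ \forall\,\eta\in T\quad\exists\,w'\colon\qquad H(w')=H(w)+\eta,\quad\|w'-w\|\le\kappa\|\eta\|. \tag{4}$$

The *flat* of an idempotent $c$ is the closed convex cone $P_c=\{w\mid z\in K_c-K_{e-c}\}$. The flats cover $W$, and $H$ is linear on each of them. For $0\le k\le r$, put

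$$\Sigma_k=\bigcup_{\operatorname{rk}c=k}P_c,\qquad \Omega_k=\{w\mid z\text{ is invertible},\ \operatorname{rk}z^+=k\}.$$

The set $\Omega_k$ is open, and $\Omega_k\subset\Sigma_k\subset\operatorname{cl}\Omega_k$. Each of its points is joined by a segment in $\Omega_k$ to some $2c-e$ with $\operatorname{rk}c=k$. Hence $\Omega_k$ is connected, by (J2). We fix orientations of $W$ and $Y$.

**Lemma 2.1.** *Let $H$ be a regular model.*

(i) *On each $\Omega_k$, the derivative $H'(w)$ is invertible and $\|H'(w)^{-1}\|\le\gamma$. In particular, $\det H'$ has a constant sign $\chi_k=\chi_k(H)$ there.*

(ii) *On each flat, $H$ agrees with an invertible linear operator, and $\|w\|\le\gamma\|H(w)\|$ for all $w\in W$.*

(iii) *If every point of an open convex set $O\subset Y$ has exactly one preimage, then $H^{-1}$ is Lipschitz continuous on $O$ with constant $\gamma$.*

*Proof.* For $\eta\in Y$, put $\eta^2=\|\eta\|\bar y/\delta$ and $\eta^1=\eta+\eta^2$. Then

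$$\eta=\eta^1-\eta^2,\qquad \eta^1,\eta^2\in T,\qquad\kappa(\|\eta^1\|+\|\eta^2\|)\le\gamma\|\eta\|. \tag{5}$$

Let $w\in\Omega_k$. Applying (4) to $t\eta^i$ and letting $t\to0+$, we obtain $h^i$ with $H'(w)h^i=\eta^i$ and $\|h^i\|\le\kappa\|\eta^i\|$. Together with (5), this proves (i).

The invertible element $2c-e$ belongs to $P_c$. Since $H$ is linear on this convex cone, it agrees there with $H'(2c-e)$. This gives (ii).

Finally, let $y\in O$ and $y'=y+\eta$, with $\eta$ so small that $y'$ and $y+\eta^1=y'+\eta^2$ lie in $O$. By (4), the only preimage of the latter point is within $\kappa\|\eta^1\|$ of $H^{-1}(y)$ and within $\kappa\|\eta^2\|$ of $H^{-1}(y')$. Thus the estimate in (iii) holds locally, and by convexity it holds on $O$. □

By (ii), a regular model is proper and has a Brouwer degree $\deg H$. The degree is preserved by homotopies that keep the bound in (ii). It equals the sum of the local indices over any finite fiber, and $H$ is onto if $\deg H\ne0$.

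The next construction lowers the rank of the algebra. An *atom* is an element $v=\pm p$, where $p$ is a primitive idempotent. Note that $p\in P_c$ means $p\le c$, while $-p\in P_c$ means $p\le e-c$. The *minor* of $H$ at $v$ is its directional derivative at $v$:

$$H^v(w)=\lim_{t\to+\infty}\bigl(H(w+tv)-tH(v)\bigr). \tag{6}$$

**Lemma 2.2.** *Let $H$ be a regular model, and let $v=\pm p$ be an atom.*

(i) *The minor $H^v$ is a regular model over $V_{e-p}$, with the same $T$ and $\kappa$. If $z_0$ denotes the projection of $w$ onto $V_{e-p}$, then*

$$H^{p}(w)=Aw+D(z-z_0)+Dz_0^+,\qquad H^{-p}(w)=Aw+Dz_0^+. \tag{7}$$

(ii) *$\chi_j(H^v)=\chi_{j+\operatorname{rk}v^+}(H)$ for $0\le j\le r-\operatorname{rk}p$.*

(iii) *If $z$ is a positive multiple of $v$, then $w$ is isolated in its fiber, and the index of $H$ at $w$ is $\deg H^v$.*

(iv) *If $v\in P_c$, then $H^v=H$ on $P_c$, and $P_c$ is contained in the flat of the idempotent $c-v^+$ of $V_{e-p}$.*

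*Proof.* The element $(z+tp)^+-tp$ is the projection of $z$ onto $K-tp$. These sets increase with $t$, and the closure of their union is the tangent cone to $K$ at $p$. The normal cone at $p$ is $-K_{e-p}$, so the tangent cone is $\{z\mid z_0\in K\}$. Therefore $(z+tp)^+-tp\to z-z_0+z_0^+$. Applying this to $-z$, we also get $(z-tp)^+\to z_0^+$, and (7) follows.

The mappings under the limit in (6) satisfy (4) and have a common Lipschitz constant. They therefore converge locally uniformly, and (4) passes to the limit. This proves (i).

Take $z_0$ invertible in $V_{e-p}$ with $\operatorname{rk}z_0^+=j$. For $t>0$, the point $z_0+tv$ lies in $\Omega_{j+\operatorname{rk}v^+}$. By (J4) and (7), $H'(z_0+tv)\to(H^v)'(z_0)$ as $t\to+\infty$. The limit is invertible by Lemma 2.1, which gives (ii).

For $w$ as in (iii), homogeneity and locally uniform convergence in (6) yield $H(w+h)=H(w)+H^v(h)+o(\|h\|)$. Since $\|H^v(h)\|\ge\|h\|/\gamma$, assertion (iii) follows.

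The first part of (iv) holds because $H$ is linear on $P_c$. For the second, let $w\in P_c$ and $v=p\le c$. Then $z_0=a-z^-$, where $a$ is the projection of $z^+$ onto $V_{e-p}$. By (J1), $a\in K_{e-p}$, and $\langle a,e-c\rangle=\langle z^+,e-c\rangle=0$. Thus $a\in K_{c-p}$ and $z^-\in K_{e-c}$, as required. The case $v=-p$ is symmetric. □

## 3. Basic uniqueness theorem: Homogeneous systems.

Call $w'$ a *partner* of $w$ if $w'\ne w$ and $H(w')=H(w)$. A regular model is *$k$-univalent* if no point of $\Sigma_k$ has a partner in $W$. In that case $\deg H=\chi_k$, as one sees by computing the degree at the image of a point of $\Omega_k$.

The following lemma is the induction step of our argument.

**Lemma 3.1.** *Let $H$ be a regular model over $V\neq\{0\}$, and let $0\le k\le r$. Suppose that $H^v$ is $(k-\operatorname{rk}v^+)$-univalent for every atom $v\in\Sigma_k$.*

*Then either $H$ is $k$-univalent, or there is only one idempotent $c$ of rank $k$, and $H(W)=H(P_{e-c})\ne Y$.*

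*Proof.* We first locate the possible partners. Let $\operatorname{rk}c=k$, let $w\in P_c$, and let $w'$ be a partner of $w$. We claim that

$$\text{no atom of }P_c\text{ lies in a common flat with }w'. \tag{8}$$

For such an atom $v$, Lemma 2.2(iv) would give $H^v(w)=H(w)=H(w')=H^v(w')$, with $w$ in the flat of $c-v^+$. This contradicts the hypothesis on $H^v$.

Suppose that the element $(e-c)+(z')^-$ of $K$ is not invertible. Then some primitive idempotent $p$ is orthogonal to both summands. Thus $p\le c$, and $p$ lies in a common flat with $w'$, contrary to (8). So this element is invertible, and (J3) gives $\operatorname{rk}(z')^-\ge k$. In the same way, using atoms $-p$, we find that $c+(z')^+$ is invertible and $\operatorname{rk}(z')^+\ge r-k$. These two ranks add up to at most $r$. Hence

$$\text{all partners of points of }\Sigma_k\text{ lie in }\Omega_{r-k}. \tag{9}$$

We next count the partners. Let $w$ be either a point of $\Omega_k$ or an atom of $\Sigma_k$. Then $w$ is isolated in its fiber and has index $\chi_k$. For an atom $v$, this follows from Lemma 2.2(ii), (iii), because $\deg H^v=\chi_{k-\operatorname{rk}v^+}(H^v)=\chi_k$. By (9), every other point of the fiber is isolated and has index $\chi_{r-k}$. The fiber is compact, and hence finite. If $w$ has $N$ partners, then

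$$\deg H=\chi_k+N\chi_{r-k}.$$

Thus $N$ is the same for all points of $\Omega_k$ and all atoms of $\Sigma_k$.

Suppose that $N=0$. By (9), $H$ is a local diffeomorphism at any partner of a point $w\in\Sigma_k$. If such a partner existed, all points near $w$ would have partners, including some points of $\Omega_k$. Hence $H$ is $k$-univalent. For the rest of the proof, let $N\ge1$.

We show that no block can satisfy $0<k_i<r_i$. Suppose that the $i$th block does.

If $|k|\ge2$, choose a primitive idempotent $p$ such that $k-\operatorname{rk}p$ is nonnegative and has a positive $i$th entry. The atom $p\in\Sigma_k$ has a partner $w'\in\Omega_{r-k}$. Since $r_i-k_i>0$, the spectral decomposition of $z'$ contains a primitive idempotent $p'$ of the $i$th block with a positive eigenvalue. By (J3), $\operatorname{rk}(p+p')\le k$. So there is an idempotent $c$ of rank $k$ with $p\le c$ and $p'\le c$. The atom $p'\in P_c$ lies in a common flat with $w'$, which contradicts (8) for $w=p$.

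If $|r-k|\ge2$, the same argument applies with the signs reversed.

Otherwise, $|k|=|r-k|=1$, so that $V$ is simple of rank two and $k=r-k$. An atom $p$ has a partner $w'\in\Omega_k$. Then $p$ is a partner of $w'$, and (9) says that $p$ is invertible, which is false.

Consequently, each $k_i$ is $0$ or $r_i$. The idempotents $c$ and $e-c$ of ranks $k$ and $r-k$ are then unique, and $K=K_c+K_{e-c}$. Since $N\ge1$, (9) gives $H(\Omega_k)\subset H(P_{e-c})$. The latter set is a closed convex cone, so $H(P_c)\subset H(P_{e-c})$.

For any $w$, write $z^\pm=a_\pm+b_\pm$ with $a_\pm\in K_c$ and $b_\pm\in K_{e-c}$. Then

$$H(w)=H(w-z+a_+-b_-)+H(b_+-a_-)\in H(P_c)+H(P_{e-c})=H(P_{e-c}).$$

Finally, $H(P_{e-c})\ne Y$ by Lemma 2.1(ii), because $P_{e-c}\ne W$. □

A *$c$-minor* of $H$ is an iterated minor $H^{v_1\dots v_j}=(\cdots(H^{v_1})\cdots)^{v_j}$, where $v_1,\dots,v_j$ are pairwise orthogonal atoms of $P_c$. We allow $j=0$, which gives $H$ itself. By Lemma 2.2(iv), every $c$-minor agrees with $H$ on $P_c$. If $v\in P_c$ is an atom, then every $(c-v^+)$-minor of $H^v$ is a $c$-minor of $H$.

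**Proposition 3.1.** *Let $H$ be a regular model, and let $c$ be an idempotent of rank $k$. If all $c$-minors of $H$ are onto, then $H$ is $k$-univalent.*

*Proof.* We use induction on $|r|$. If $V=\{0\}$, then $H$ is an invertible linear operator. Let $V\neq\{0\}$. By the induction hypothesis, every $c$-minor with $j\ge1$ is univalent for an appropriate rank, and so has degree $\pm1$.

Let $\tilde c$ be any idempotent of rank $k$. By (J2), there is a path of automorphisms $g_t$, $t\in[0,1]$, with $g_0$ the identity and $g_1c=\tilde c$. Each $\tilde c$-minor with $j\geq 1$ is the endpoint of a family $H^{g_tv_1\dots g_tv_j}$ that starts at a $c$-minor. By (7), this family has the form

$$w\mapsto Aw+Dg_t\Pi(g_t^{-1}z),$$

with a continuous mapping $\Pi$ independent of $t$. All its members are regular, so they satisfy the bound of Lemma 2.1(ii). Their degree is therefore constant. Since $H$ itself is onto, we conclude that all $\tilde c$-minors are onto.

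Every atom $v\in\Sigma_k$ belongs to some $P_{\tilde c}$ with $\operatorname{rk}\tilde c=k$. By the induction hypothesis, $H^v$ is $(k-\operatorname{rk}v^+)$-univalent. Thus Lemma 3.1 applies, and its second alternative is excluded because $H$ is onto. □

**Theorem 3.1.** *For a regular model $H$, exactly one of the following holds.*

(a) *No point of $-\operatorname{int}T$ has a preimage.*

(b) *$\deg H=\pm1$, every point of $-\operatorname{int}T$ has exactly one preimage, and $H^{-1}$ is Lipschitz continuous on $-\operatorname{int}T$ with constant $\gamma$.*

*In case* (b), *there is an idempotent $c$ such that all $c$-minors are onto.*

*Proof.* Suppose that $H(w)=-d$ with $d\in\operatorname{int}T$, and choose $c$ with $w\in P_c$. Every $c$-minor maps $tw$ to $-td$ for $t\ge0$. By (4), its range contains

$$\bigcup_{t\ge0}(T-td)=Y.$$

Proposition 3.1 now shows that $w$ has no partner and that $\deg H=\pm1$. In particular, $H$ is onto, so the same argument applies to every $d\in\operatorname{int}T$. It remains to use Lemma 2.1(iii). □

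## 4. Directional uniqueness theorem.

We return to the mapping $F$ in (2), with $F(\bar w)=0$ and $\bar w=(\bar u,\bar z)$. Let $f$ be the sum of the primitive idempotents that carry the zero eigenvalues of $\bar z$. Strict complementarity means that $f=0$. A change of variables removes the nondegenerate part of the cone.

**Lemma 4.1.** *There exist a diffeomorphism $\Psi$ between neighborhoods of $0$ and $\bar w$ in $W$, with $\Psi(0)=\bar w$, and a model $H$ over $V_f$, such that the Lipschitz constant of $F\circ\Psi-H$ on $B_\rho(0)$ tends to $0$ as $\rho\to0+$.*

*If $F$ satisfies* (3), *then $H$ is regular, with the same $\bar y$ and $\delta$ and a possibly larger $\kappa$.*

*Proof.* Use the Peirce decomposition $V=V_{e-f}\oplus V_{1/2}\oplus V_f$. For $h\in V_{1/2}$, the operator $\Delta_h=L(h)L(f)-L(f)L(h)$ is a derivation of $V$ (Faraut and Korányi [8, §II.4]), so $g_h=\exp\Delta_h$ is an automorphism. Define

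$$\Psi(u,s+h+\zeta)=\bigl(\bar u+u,\ g_h(\bar z+s+\zeta)\bigr),\qquad s\in V_{e-f},\quad h\in V_{1/2},\quad\zeta\in V_f.$$

We have $\Delta_h\bar z=-\frac12L(\bar z)h$. Each eigenvalue of $L(\bar z)$ on $V_{1/2}$ is half of a nonzero eigenvalue of $\bar z$. Thus $\Psi'(0)$ is invertible.

Furthermore,

$$\bigl(g_h(\bar z+s+\zeta)\bigr)^+=g_h\bigl((\bar z+s)^++\zeta^+\bigr).$$

Here $(\bar z+s)^+$ is smooth in $s$ near $0$, since $\bar z$ is invertible in $V_{e-f}$. Hence $F(\Psi(w))=\widetilde G(w,\zeta^+)$, where $\widetilde G$ is continuously differentiable near the origin and vanishes there. The model $H(w)=\widetilde G'(0,0)(w,\zeta^+)$ has the first required property.

Property (3) passes from $F$ to $F\circ\Psi$, with a different $\kappa$. The mappings $w\mapsto t^{-1}F(\Psi(tw))$ converge locally uniformly to $H$ as $t\to0+$, and (4) follows by passing to the limit. □

**Theorem 4.1.** *Let $F$ be given by* (2), *let $F(\bar w)=0$, and let $F$ be metrically regular at $\bar w$ in a direction $\bar y$.*

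*Then there exist a neighborhood $\mathcal O$ of $\bar w$, a constant $C>0$, and a cone $T^-=\operatorname{cone}B_{\delta'}(-\bar y)$ with $\delta'>0$, such that*

$$\|w-\bar w\|\le C\|F(w)\|\qquad\forall\,w\in\mathcal O, \tag{10}$$

*and exactly one of the following holds.*

(a) *Equation* (2) *has no solution in $\mathcal O$ for any $y\in T^-\setminus\{0\}$.*

(b) *Equation* (2) *has a solution in $\mathcal O$ for every $y\in Y$ close to $0$, and*

$$\|w-w'\|\le C\|F(w)-F(w')\|\qquad\forall\,w,w'\in\mathcal O\cap F^{-1}(T^-). \tag{11}$$

*In both cases,* (2) *has at most one solution in $\mathcal O$ for each $y\in T^-$.*

*Proof.* The assertion is invariant under diffeomorphisms of the domain. By Lemma 4.1, we may assume that $\bar w=0$ and $F=H+R$, where $H$ is a regular model and $R(0)=0$. Choose $\varepsilon>0$ with

$$\gamma\varepsilon\le\tfrac12,\qquad 2\gamma\varepsilon(\|\bar y\|+\delta)<\delta/2.$$

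Choose $\mathcal O=B_\rho(0)$ so that $R$ has Lipschitz constant at most $\varepsilon$ on $\mathcal O$, and set $\delta'=\delta/2$. For $w\in\mathcal O$, Lemma 2.1(ii) gives $\|w\|\le\gamma\|F(w)\|+\frac12\|w\|$. This is (10) with $C=2\gamma$.

Let $w\in\mathcal O$ and $F(w)=-t\eta$, where $t>0$ and $\eta\in B_{\delta/2}(\bar y)$. Then

$$\|H(w)+t\eta\|\le\varepsilon\|w\|\le2\gamma\varepsilon t\|\eta\|<t\delta/2.$$

Consequently,

$$w\in\mathcal O,\quad F(w)\in T^-\setminus\{0\}\quad\Longrightarrow\quad H(w)\in-\operatorname{int}T. \tag{12}$$

If $H$ falls under case (a) of Theorem 3.1, then (12) gives (a).

Otherwise, let $w,w'$ be as in (11). If one of their images is zero, (11) follows from (10). If neither is, then (12) and Theorem 3.1 give

$$\|w-w'\|\le\gamma\|H(w)-H(w')\|\le\gamma\|F(w)-F(w')\|+\tfrac12\|w-w'\|,$$

which is (11). Finally, if $\|y\|<\rho/(2\gamma)$, then $\|R(w)-y\|<\|H(w)\|$ on the boundary of $\mathcal O$. The degree of $F$ on $\operatorname{int}\mathcal O$ at $y$ therefore equals $\deg H=\pm1$, and (2) is solvable. □

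For $\bar y=0$, we have $T^-=Y$, and (3) excludes case (a). This recovers the known nondirectional statement.

**Corollary 4.1.** *If $F$ is metrically regular at $\bar w$, then it is strongly regular at $\bar w$.*

**Remark 4.1.** The examples below use a simple test for (4). Let $H$ be continuous, and fix $\eta$. Suppose that for each $w$ there is $h$ with $\|h\|\le\kappa\|\eta\|$ and $H(w+th)=H(w)+t\eta$ for all small $t\ge0$. Then (4) holds for all nonnegative multiples of $\eta$. Indeed, for $\tau\geq 0$ the set

$$\{(w',t)\mid 0\le t\le\tau,\ H(w')=H(w)+t\eta,\ \|w'-w\|\le\kappa t\|\eta\|\}$$

is nonempty and compact, and by assumption the maximum of $t$ on it cannot be less than $\tau$.

**Example 4.1.** Case (a) occurs over every $V\ne\{0\}$. Let $W=V$ and

$$F(z)=z-2\operatorname{tr}(z^+)e.$$

If $z$ has $j\ge1$ nonnegative eigenvalues, moving $z$ along $e$ changes $F$ at the rate $(1-2j)e$. If it has none, moving $z$ along $-e$ changes $F$ at the rate $-e$. Thus Remark 4.1 applies to $\eta=-e$.

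To produce an increment $t(-e+\xi)$ with small $\xi$, first replace $z$ by $z+t\xi$. The increment still needed is $-t(1+O(\|\xi\|))e$, which has just been dealt with. Hence $F$ is metrically regular in the direction $-e$. Its range lies in $-K$, so there are no solutions near the direction $e$.

**Example 4.2.** Over every reducible algebra, case (b) occurs without strong regularity. Let $W=V=V^1\oplus V^2$, where $V^1$ and $V^2$ are nonzero ideals with units $e_1$ and $e_2$. Put

$$F(z)=z+2\operatorname{tr}(z_2^+)e_1+2\operatorname{tr}(z_1^+)e_2,\qquad z=z_1+z_2.$$

Let $j_i$ be the number of nonnegative eigenvalues of $z_i$ in $V^i$, and let $\eta=\eta_1e_1+\eta_2e_2$ with $\eta_i\in[3/4,5/4]$. Define $h=h_1e_1+h_2e_2$ by

$$h_1+2j_2h_2=\eta_1,\qquad 2j_1h_1+h_2=\eta_2.$$

If $j_1,j_2\ge1$, then $h_1,h_2>0$. If $j_1=0$, then $h_2>0$ and $z_1^+$ vanishes near $z$; the case $j_2=0$ is symmetric. In every case, $F(z+th)=F(z)+t\eta$ for small $t\ge0$, and $h$ is bounded independently of $z$ and $\eta$.

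Remark 4.1, with the preliminary step used in Example 4.1, shows that $F$ is metrically regular in the direction $e$. Since $F(-te)=-te$ for $t\ge0$, case (b) holds. However, the points $e_1+(1-2\operatorname{tr}e_1)e_2$ and $e_2+(1-2\operatorname{tr}e_2)e_1$ are both mapped to $e$. By homogeneity, $F$ is not injective near $0$.

## 5. Strong regularity: The case of irreducible cones.

We now show that Example 4.2 requires two blocks. Over a simple algebra, ranks are integers. A regular model over an algebra of rank one is linear on two complementary half-spaces. It is bijective if $\chi_0=\chi_1$. Otherwise its range is a half-space, and its degree is zero.

**Lemma 5.1.** *Let $H$ be a regular model over a simple algebra of rank two. If $\chi_1=\chi_2=-\chi_0$, then $H(W)=H(P_0)$.*

*Proof.* By Lemma 2.2(ii), the minor $H^p$ is bijective for every primitive idempotent $p$. Thus Lemma 3.1 applies with $k=2$, and it suffices to show that $H$ is not $2$-univalent. Suppose that it is. Then $\deg H=\chi_2$.

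Note that $W=P_0\cup\Omega_1\cup P_e$. Put $Y_0=H(P_0)$, which is a closed convex cone with nonempty interior. A point of $\operatorname{int}Y_0$ has exactly one preimage in $P_0$, and this preimage lies in $\Omega_0$. By univalence, it has none in $P_e$. Summing the indices, we see that it has exactly two preimages in $\Omega_1$.

Since $H$ is a local diffeomorphism on $\Omega_1$, these preimages form a two-sheeted covering of the convex set $\operatorname{int}Y_0$. They are therefore given by two smooth sections $s_1,s_2$ with disjoint ranges. By Lemma 2.1(i), both sections are Lipschitz continuous, so they extend continuously to $Y_0$.

Let $\Gamma$ be the set of all $w$ with $z=-tp$, where $t>0$ and $p$ is a primitive idempotent. This set is dense in the boundary of $P_0$, and it is connected by (J2).

Take $w\in\Gamma$ and $y=H(w)$. By Lemma 2.2(ii), (iii), the index of $H$ at $w$ is zero. All other preimages of $y$ lie in $\Omega_1$, so there is exactly one of them, say $w'$. Because $H$ is a local diffeomorphism at $w'$, exactly one of $s_1(y),s_2(y)$ equals $w'$. The other one equals $w$.

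The relatively closed sets $\{w\in\Gamma\mid s_i(H(w))=w\}$, $i=1,2$, thus partition $\Gamma$. One of them, say the first, is all of $\Gamma$. By continuity, $s_1$ maps the boundary of $Y_0$ into $P_0$. Hence

$$s_1(\operatorname{int}Y_0)=\{w\in\Omega_1\mid H(w)\in Y_0,\ s_1(H(w))=w\}.$$

The left-hand side is nonempty and open, and the right-hand side is closed in $\Omega_1$. Since $\Omega_1$ is connected, this set is all of $\Omega_1$. That contradicts the existence of $s_2$. □

**Proposition 5.1.** *Let $H$ be a regular model over a simple or zero algebra. If all $c$-minors are onto for some idempotent $c$, then $H$ is bijective.*

*Proof.* We first prove by induction on $r$ that $\chi_0=\dots=\chi_r$. For $r\le1$, this follows from the surjectivity of $H$. Let $r\ge2$.

If $c\ne0$, apply the induction hypothesis to $H^p$ for a primitive $p\le c$. By Lemma 2.2(ii), this gives $\chi_1=\dots=\chi_r$. If $c\ne e$, we similarly obtain $\chi_0=\dots=\chi_{r-1}$. Only the cases $c=0$ and $c=e$ remain, and the substitution $w\mapsto-w$ exchanges them. So let $c=e$, and suppose that $\chi_0=-\chi_1$.

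On $P_0$ we have $H=A$, and $A$ is invertible. Let $p,p'$ be any primitive idempotents. By (J3), there is an idempotent $q$ of rank two with $p,p'\le q$. Split $e-q$ into orthogonal primitive idempotents, and take successive minors at their negatives. By (7), the result is

$$\widetilde H(w)=Aw+Dz_q^+,$$

where $z_q$ is the projection of $w$ onto $V_q$. Its signs are $\chi_0,\chi_1,\chi_2$. By Lemma 5.1,

$$H(p)=\widetilde H(p)\in A\{w\mid z_q\in-K_q\}.$$

Therefore $\langle A^{-1}H(p),p'\rangle\le0$. As $p$ and $p'$ are arbitrary, $H(K)\subset AP_0$. It follows that

$$H(w)=A(w-z^+)+H(z^+)\in AP_0\qquad\forall\,w\in W.$$

This contradicts surjectivity, and the induction is complete.

By Lemma 2.2(ii), each iterated minor of $H$, including $H$ itself, now has a single Jacobian sign on the union of its sets $\Omega_j$. The image of this union is open and nonempty. The complement of the union is a null set, and so is its image under a Lipschitz mapping. Hence some nonempty fiber consists entirely of nonsingular points of the same index. So every iterated minor has nonzero degree and is onto.

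Proposition 3.1 then applies to every idempotent, and $H$ is injective. □

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, suppose that $\bar z$ has zero eigenvalues in at most one block of $V$.*

*Then either case* (a) *of that theorem holds, or $F$ is strongly regular at $\bar w$.*

*Proof.* By (J1), the algebra $V_f$ is simple or zero. If (a) fails, the model $H$ in the proof of Theorem 4.1 falls under case (b) of Theorem 3.1. By Proposition 5.1 and Lemma 2.1(iii), it has a globally Lipschitz-continuous inverse, with constant $\gamma$. The proof of (11) then works for all $w,w'\in\mathcal O$. Solvability for all small $y$ is part of case (b). □

## 6. Applications: KKT systems at local minimizers.

Consider the problem

$$\text{minimize }\ \varphi(x)\qquad\text{subject to }\ h(x)=0,\quad g(x)\in K, \tag{13}$$

where $\varphi\colon\mathbf R^n\to\mathbf R$, $h\colon\mathbf R^n\to\mathbf R^s$, and $g\colon\mathbf R^n\to V$ are twice continuously differentiable. Its KKT mapping

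$$F(x,\mu,z)=\bigl(\nabla\varphi(x)+h'(x)^*\mu-g'(x)^*z^-,\ \ h(x),\ \ g(x)-z^+\bigr) \tag{14}$$

has the form (2). The equation $F=(y_1,y_2,y_3)$ is the KKT system for minimizing $\varphi(x)-\langle y_1,x\rangle$ subject to $h(x)=y_2$ and $g(x)-y_3\in K$.

**Theorem 6.1.** *Let $\bar x$ be a local minimizer of* (13), *and let $\bar w=(\bar x,\bar\mu,\bar z)$ be a zero of* (14). *Suppose that $F$ is metrically regular at $\bar w$ in some direction $\bar y$.*

*Then case* (b) *of Theorem 4.1 holds. If, in addition, strict complementarity fails in at most one block, then $F$ is strongly regular at $\bar w$.*

*Proof.* By (10), $\bar w$ is an isolated zero of $F$. The set of Lagrange multipliers at $\bar x$ is convex, so it is a singleton. In finite dimensions, a nonempty bounded multiplier set implies Robinson's constraint qualification (Bonnans and Shapiro [3, Proposition 3.17]).

We use two standard consequences of this condition (Bonnans and Shapiro [3, Theorems 2.87 and 3.9, Proposition 4.43]). First, the perturbed problems have feasible points that tend to $\bar x$ as $y\to0$. Second, for small $y$, their local minimizers near $\bar x$ have Lagrange multipliers, and these are uniformly bounded. Since the multiplier at $\bar x$ is unique, the corresponding KKT points tend to $\bar w$ whenever $y\to0$ and the minimizers tend to $\bar x$.

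Taking $y=0$ and using the isolation of $\bar w$, we see that no other local minimizers of (13) accumulate at $\bar x$. Hence $\bar x$ is the only minimizer of (13) in some closed ball around it.

Minimize the perturbed problem over that ball. By the first consequence above and by compactness, minimizers exist for small $y$ and tend to $\bar x$ as $y\to0$. They are thus interior to the ball, and they yield solutions of $F(w)=y$ that tend to $\bar w$. This excludes case (a). The last assertion follows from Theorem 5.1. □

**Corollary 6.1.** *Let $K$ be a single cone of positive semidefinite matrices or a single second-order cone. Let $\bar w$ be a KKT point of* (13) *whose primal part is a local minimizer. The following are equivalent.*

(i) *$F$ is metrically regular at $\bar w$ in at least one direction.*

(ii) *$F$ is metrically regular at $\bar w$.*

(iii) *$F$ is strongly regular at $\bar w$.*

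The equivalence of (ii) and (iii) is due to Chen et al. [4, 5]; the new assertion is that (i) suffices. In the semidefinite case, (iii) is also equivalent to constraint nondegeneracy combined with the strong second-order sufficient condition (Sun [15]).

The restriction to one degenerate block in Theorem 6.1 cannot be dropped. Over a reducible algebra, minimize

$$\tfrac12\|x\|^2+2\operatorname{tr}(x_1)\operatorname{tr}(x_2)\qquad\text{subject to }\ x\in K.$$

The origin is the global minimizer. The substitution $x'=x-z^+$ and an invertible linear change of $y$ turn (14) into the product of the mapping in Example 4.2 and an identity mapping. So the KKT mapping is metrically regular in a direction without being strongly regular. This happens already for $K=\mathbf R^2_+$.

## 7. A counterexample: The case of polyhedral cones.

For a polyhedral cone $Q\subset\mathbf R^l$ and a matrix $M$, the problem $y\in Mx+N_Q(x)$ is equivalent to the equation

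$$H(w)=y,\qquad H(w)=M\pi_Q(w)+w-\pi_Q(w), \tag{15}$$

with $x=\pi_Q(w)$. Here $N_Q(x)$ is the normal cone and $\pi_Q$ is the projection. The nondirectional theorem holds for every such $Q$ (Dontchev and Rockafellar [7]). The directional theorem does not.

**Proposition 7.1.** *Let*

$$Q=\{x\in\mathbf R^3\mid |x_1|\le2x_2,\ |x_1|\le x_2+x_3,\ x_3\ge0\},\qquad M=\begin{pmatrix}-4&0&0\\0&8&1\\0&16&-4\end{pmatrix},$$

*and let $\bar y=(0,1,-6)$.*

*Then the mapping* (15) *is metrically regular at $0$ in the direction $\bar y$. Nevertheless, for every $t>0$, the equation $H(w)=-t\bar y$ has the two solutions $t(\pm10,-9,-5)$.*

*Proof.* In cyclic order, the edges of $Q$ are generated by

$$a^1=(0,0,1),\quad a^2=(2,1,1),\quad a^3=(1,1,0),\quad a^4=(-1,1,0),\quad a^5=(-2,1,1).$$

For a face $\Phi$, let $N_\Phi$ be the normal cone on its relative interior. The cells $\Phi+N_\Phi$ cover $\mathbf R^3$, and $H$ is linear on each of them. Its determinant there has the sign of $\det(\langle b^i,Mb^j\rangle)$, where $\{b^i\}$ is any basis of $\operatorname{span}\Phi$ (Robinson [14]). Using the generators above for the proper faces and the standard basis for $Q$, we obtain the following values.

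| Face | Determinant |
|---|---:|
| $\{0\}$ | $1$ |
| edge $a^1$ | $-4$ |
| edges $a^2$ and $a^5$ | $5$ |
| edges $a^3$ and $a^4$ | $4$ |
| facets $a^1a^2$ and $a^1a^5$ | $16$ |
| facets $a^2a^3$ and $a^4a^5$ | $4$ |
| facet $a^3a^4$ | $-128$ |
| $Q$ | $192$ |

Thus all pieces are invertible, and exactly two are negatively oriented. The vector $\bar y$ is interior to the images of both negative cells, because

$$\bar y=\tfrac32Ma^1+(0,-\tfrac12,0)=\tfrac1{16}M(a^3+a^4)+(0,0,-8),$$

and the two added vectors lie in the relative interiors of the respective normal cones. Choose $\delta>0$ such that $B_\delta(\bar y)$ lies in both images. Let $\kappa$ bound the norms of the inverses of all pieces.

Fix $w$ and $\eta\in B_\delta(\bar y)$. If $w$ belongs to a negative cell, take the preimage $h$ of $\eta$ in that cell. Otherwise, all pieces of the piecewise linear mapping $H'(w;\cdot)$ are positively oriented. This mapping has nonzero degree, so $H'(w;h)=\eta$ for some $h$. In both cases, $\|h\|\le\kappa\|\eta\|$ and $H(w+th)=H(w)+t\eta$ for small $t\ge0$. By Remark 4.1, $H$ is metrically regular in the direction $\bar y$.

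Finally, the inner products of $\nu=(8,-10,-6)$ with $a^1,\dots,a^5$ are $-6,\,0,\,-2,\,-18,\,-32$. Hence $\nu\in N_Q(a^2)$, and

$$H(10,-9,-5)=H(a^2+\nu)=Ma^2+\nu=(-8,9,12)+(8,-10,-6)=-\bar y.$$

The reflection $x_1\mapsto-x_1$ gives the second solution, and homogeneity completes the proof. □

The product of $j$ copies of this example is a problem in $\mathbf R^{3j}$ that is metrically regular in one direction and has at least $2^j$ solutions in the opposite one. Theorem 4.1 covers all simplicial cones, by a linear change of the variables $a$ and $b$ in (1). We do not know exactly which other polyhedral cones have the same uniqueness property.

## References

[1] Arutyunov, A. V., A. F. Izmailov. 2006. Directional stability theorem and directional metric regularity. *Math. Oper. Res.* **31** 526–543.

[2] Arutyunov, A. V., E. R. Avakov, A. F. Izmailov. 2007. Directional regularity and metric regularity. *SIAM J. Optim.* **18** 810–833.

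[3] Bonnans, J. F., A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. Springer-Verlag, New York.

[4] Chen, L., R. Chen, D. Sun, L. Zhang. 2025. Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming. *Math. Programming*, published online.

[5] Chen, L., R. Chen, D. Sun, J. Zhu. 2025. Aubin property and strong regularity are equivalent for nonlinear second-order cone programming. *SIAM J. Optim.* **35**.

[6] Cottle, R. W. 1980. Completely-$Q$ matrices. *Math. Programming* **19** 347–351.

[7] Dontchev, A. L., R. T. Rockafellar. 1996. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.* **6** 1087–1105.

[8] Faraut, J., A. Korányi. 1994. *Analysis on Symmetric Cones*. Oxford University Press, Oxford, UK.

[9] Gowda, M. S. 1993. Applications of degree theory to linear complementarity problems. *Math. Oper. Res.* **18** 868–879.

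[10] Ioffe, A. D. 2015. Polyhedrality, complementarity and regularity with applications to variational inequalities over polyhedral sets. arXiv:1508.06607.

[11] Ma, J., D. Sun. 2025. The Aubin property for generalized equations over $C^2$-cone reducible sets. Preprint.

[12] Ngai, H. V., M. Théra. 2015. Directional metric regularity of multifunctions. *Math. Oper. Res.* **40** 969–991.

[13] Robinson, S. M. 1980. Strongly regular generalized equations. *Math. Oper. Res.* **5** 43–62.

[14] Robinson, S. M. 1992. Normal maps induced by linear transformations. *Math. Oper. Res.* **17** 691–714.

[15] Sun, D. 2006. The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. *Math. Oper. Res.* **31** 761–776.

[16] Sun, D., J. Sun. 2008. Löwner's operator and spectral functions in Euclidean Jordan algebras. *Math. Oper. Res.* **33** 421–445.
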